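\documentclass[11pt,oneside]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{corollary}[theorem]{\sc Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}
\allowdisplaybreaks

\title{A sharp characterisation of normality in total variation for coincidence counts between point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Dependence between two point processes is often assessed by counting the pairs of events that lie within a lag $\delta$ of each other. For independent Bernoulli sequences with fixed rates and a fixed lag, Messager, Georgiou and Berthouze proved that this count is asymptotically normal as the duration $T$ grows. Their theorem gives no error bound, does not control the histogram of the count, and does not cover vanishing rates or growing lags. In this paper we let the lag and both rates vary arbitrarily, the rates being only bounded away from one. We obtain a necessary and sufficient condition for normal convergence in total variation, together with an error bound that is sharp over a wide range of parameters. For fixed rates the error is $O(T^{-1/2})$ uniformly over $\delta\le T-CT^{2/3}(\log T)^{1/3}$. The exact range of convergence is arithmetic: it is $T-\delta\gg T^{2/3}$ when the ratio of the rates is rational, and $T-\delta\gg T^{1/3}$ when it is irrational. We also determine how unequal the rates may be before convergence fails at intermediate lags.
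\end{abstract}

\section{Introduction}

\noindent Functional networks are commonly inferred from event data, such as neural spikes, by testing each pair of components for an excess of nearly simultaneous events. This requires the distribution of the number of coincidences under independence. Messager, Georgiou and Berthouze~\cite{MGB} considered two independent Bernoulli sequences of length $T$ and the number $S$ of pairs of events at distance at most $\delta$. Their main theorem states that, for fixed rates and fixed $\delta$, $(S-\E S)/\sqrt T$ converges in distribution to a normal law. They noted that a lag depending on $T$ would need different arguments. Related limit theorems, in which the number of independent trials grows, appear in~\cite{TM,CL}.

\medskip\noindent
As far as convergence in distribution is concerned, general tools go well beyond this. The count is both a locally dependent sum and a quadratic form, and Berry--Esseen bounds exist for each class~\cite{CS,PS}. The limit laws of sparse Bernoulli quadratic forms with bounded mean, and of centred quadratic chaos on graphs, have also been classified~\cite{BMM,BDMM}. However, a normal limit for the distribution function does not imply that the histogram of $S$ is close to a normal curve, which is the comparison made numerically in~\cite{MGB}.

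\medskip\noindent
That is a question about total variation. The closest results we know are those obtained by Stein's method for locally dependent integer-valued sums by R\"ollin~\cite{Ro}, Fang~\cite{Fa} and Su, Ulyanov and Wang~\cite{SUW}; see~\cite{BRR} for local limit theorems. They are well suited to a fixed lag, and we claim no novelty for that case. Their bounds, however, deteriorate with the range of dependence, contain a smoothness term that must be estimated separately, and provide only sufficient conditions. Real obstructions exist. Berkowitz, Sah and Sawhney~\cite{BSS} showed that the number of arithmetic progressions in a random set, though asymptotically normal, has an oscillating histogram, with one bump for each possible size of the set. The same phenomenon occurs for edge counts in random induced subgraphs~\cite{KSSS}. This mechanism is one of the obstructions met below.

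\medskip\noindent
In this paper, we determine exactly when $S$ is asymptotically normal in total variation, over all lags $0\le\delta<T$ and all rates bounded away from one. In Section~\ref{sec:methods} we first prove an error bound with a matching lower bound (Theorem~\ref{thm:rate}), and then the necessary and sufficient condition (Theorem~\ref{thm:iff}). To our knowledge neither was known. In Section~\ref{sec:het} we describe the effect of unequal rates. In Section~\ref{sec:lag} we return to the fixed rates of~\cite{MGB}, for which we obtain a local limit theorem uniform in the lag and the two thresholds $T^{2/3}$ and $T^{1/3}$.

\section{Methods}\label{sec:methods}

\subsection{The theoretical model and its parameters}

Let $X_1,\dots,X_T\sim{\rm Ber}(p)$ and $Y_1,\dots,Y_T\sim{\rm Ber}(q)$ be independent, and let $0\le\delta<T$ be an integer. As in~\cite{MGB}, the square $(i,j)$ carries a \emph{mark} if $X_i=Y_j=1$. The number of marks in the $\delta$-band is
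\[
S=\sum_{|i-j|\le\delta}X_iY_j,\qquad \mu=\E S,\qquad \sigma^2=\Var S .
\]
By symmetry we may order the rates. We fix $\eta>0$ and assume throughout that
\[
0<p\le q\le 1-\eta .
\]
Positive constants $c,C$ may change from line to line and depend only on $\eta$ unless stated otherwise. We write $x\asymp y$ for $cy\le x\le Cy$.

Let $U$ be uniform on $[-\frac12,\frac12]$ and independent of everything else, and let $g$ be the density of $\mathcal N(\mu,\sigma^2)$. We study
\[
\Delta=\dtv\big(S+U,\ \mathcal N(\mu,\sigma^2)\big),
\]
which is half the area between the histogram of $S$ and $g$. It bounds the error of the continuity-corrected normal approximation of $\P\{S\in A\}$ for every $A\subset\Z$.

We use the abbreviations
\[
m=Tp,\quad n=Tq,\quad D=\delta+1,\quad k=\min(D,T-\delta),\quad u=Dp,\quad \ell=Dq .
\]
The behaviour of $\Delta$ is governed by
\begin{gather*}
M=m\min(1,\ell),\qquad \alpha=\frac{pk^3}{D^2},\qquad \beta=\frac m\ell,\qquad \gamma=\frac{pqk^3}{T},\\
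R=\inf\Big\{ab+\frac{(am-bn)^2}{n}:\ a,b\in\Z,\ a\ge1,\ b\ge0\Big\}.
\end{gather*}
Here $M$ is an effective sample size. An extra event of $X$ raises $S$ by an amount of order $\ell$. The parameters $\alpha$ and $\beta$ measure how well such steps are blurred, respectively, by the ends of the record and by the fluctuations of $Y$. The parameters $\gamma$ and $R$ matter only for lags close to $T$. We also set
\[
\eps=M^{-1/2},\qquad \Theta=(1+\alpha)(1+\beta),\qquad h^2=pq^2k^3=\alpha\ell^2=\gamma n .
\]
Note that $M\le m\le n$ and $R\le m^2/n$. Moreover,
\begin{equation}\label{eq:cases}
k=D\ \Longrightarrow\ \alpha=u,\ \ \alpha\beta=m^2/n;\qquad\quad k<D\ \Longrightarrow\ D>T/2,\ \ \beta\le2 .
\end{equation}

\subsection{Moments of the number of marks in a $\delta$-band}

Let $d_i\in[D,2D]$ be the number of $j\in\{1,\dots,T\}$ with $|i-j|\le\delta$. Define
\[
V_i=\sum_{j:|i-j|\le\delta}Y_j\sim\Bin(d_i,q),\qquad W_j=\sum_{i:|i-j|\le\delta}X_i\sim\Bin(d_j,p),
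\]
so that $S=\sum_iX_iV_i=\sum_jY_jW_j$. With $\bar X_i=X_i-p$ and $\bar Y_j=Y_j-q$, put
\[
\mu_Y=\E(S\mid Y)=\mu+p\sum_jd_j\bar Y_j,\qquad v_Y=\Var(S\mid Y)=p(1-p)\sum_iV_i^2,\qquad v=\E v_Y .
\]

\begin{lemma}\label{lem:mom}
We have $\mu\asymp M(1+\ell)$ and $\sigma^2\asymp v\asymp M(1+\ell)^2$. For $r=2,3,4$,
\[
p\sum_i\E V_i^r\asymp\sigma^r\eps^{r-2},\qquad q\sum_j(pd_j)^r\le C\sigma^r\eps^{r-2},\qquad \Var\sum_iV_i^r\le\frac Cn\Big(\E\sum_iV_i^r\Big)^2 .
\]
Similarly, $q\sum_j\E W_j^r\asymp m\ell(1+u)^{r-1}$ and $\Var\sum_jW_j^r\le Cm^{-1}(\E\sum_jW_j^r)^2$.
\end{lemma}

\begin{proof}
Binomial moments satisfy $\E V_i^r\asymp\ell(1+\ell)^{r-1}$, and $\mu\asymp m\ell=nu\asymp M(1+\ell)$. Hence $p\sum\E V_i^r\asymp M(1+\ell)^r$, while $q\sum(pd_j)^r\le Cnu^r\le CM(1+\ell)^r$ because $u\le\ell$. Since $\sigma^2=v+\Var\mu_Y$, this gives the order of $\sigma^2$ and the first two estimates. The Efron--Stein inequality gives $\Var V_i^r\le C\ell(1+\ell)^{2r-2}$. Each $V_i$ is correlated with at most $4D$ of the $V_{i'}$, so the relative variance of $\sum V_i^r$ is at most $CD/(T\ell)=C/n$. The computation for $W$ is the same.
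\end{proof}

\noindent Let $G_0$ be the event that $\sum_iV_i^r$ is within a factor $2$ of its mean for $r=2,3,4$. By the lemma,
\begin{equation}\label{eq:G0}
\P(G_0^c)\le C\eps^2,\qquad \E(v_Y-v)^2\le C\eps^2\sigma^4 .
\end{equation}

\subsection{Normal approximation after smoothing}

Fix a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Let $K$ be the Schwartz function with $\int K(x)e^{\ii tx}dx=\chi(t)$, and let $K_\tau(x)=\tau K(\tau x)$. For a real random variable $H$ and $0<\tau\le1$, define the sequence
\[
P_\tau H(x)=\E K_\tau(x-H),\qquad x\in\Z .
\]
If $H$ is integer valued, let $P_\infty H(x)=\P\{H=x\}$. By Poisson summation, $\sum_xP_\tau H(x)e^{\ii tx}=\chi(t/\tau)\E e^{\ii tH}$ for $|t|\le\pi$. Also
\begin{equation}\label{eq:kernel}
\sup_{y\in\mathbb R}\sum_{x\in\Z}(1+\tau|x-y|)\,|K_\tau(x-y)|\le C .
\end{equation}
In particular $\|P_\tau H-P_\tau H'\|\le C\dtv(H,H')$, where $\|\cdot\|$ is the norm of $\ell^1(\Z)$.

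\begin{lemma}\label{lem:cond}
Let $H$ be integer valued, $\F$ a $\sigma$-field and $G\in\F$. Let $0<\tau\le1$ and $\tau'\in[\tau,1]\cup\{\infty\}$. Suppose that $L\ge1/\tau$ and that $\E|H-H_0|\le L$ for some $\F$-measurable $H_0$. Then
\[
\|P_{\tau'}H-P_\tau H\|\le C\P(G^c)+C(LJ)^{1/3},\qquad J=\int_{\tau\le|t|\le\min(2\tau',\pi)}\E\big[\one_G|\E(e^{\ii tH}\mid\F)|^2\big]dt .
\]
\end{lemma}

\begin{proof}
Let $f$ be the same difference computed for the conditional law given $\F$. The left side is at most $\E\|f\|$, and $\|f\|\le C$. So we may assume $LJ\le1$, and $G^c$ contributes $C\P(G^c)$. Parseval's identity gives $\E\one_G\sum_xf(x)^2\le J$. For $\Lambda\ge1$, the points with $|x-H_0|\le\Lambda L$ therefore contribute at most $C(\Lambda LJ)^{1/2}$ on $G$. By \eqref{eq:kernel}, $\E\sum_x|x-H_0||f(x)|\le CL$, so the other points contribute at most $C/\Lambda$. Optimise over $\Lambda$.
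\end{proof}

\begin{lemma}\label{lem:low}
There is $c_0\in(0,1)$ such that, with $\tau_0=c_0/(1+\ell)$,
\begin{gather}
\Delta\le\|P_\infty S-P_{\tau_0}S\|+C\eps,\label{eq:low}\\
|\E e^{\ii tS}-e^{\ii t\mu-\sigma^2t^2/2}|\le C\eps e^{-c\sigma^2t^2}+C\eps^2\qquad(|t|\le\tau_0).\label{eq:lowcf}
\end{gather}
\end{lemma}

\begin{proof}
We may assume that $\eps$ is small. We first recall a classical estimate, derived here by Tikhomirov's method~\cite{Ti}. Let $\zeta_i$ be independent and centred, with characteristic functions $\phi_i$, variances $b_i$ summing to $1$, and $\lambda=\sum\E|\zeta_i|^3\le1/8$. Then $b_i\le1/4$ and $|\phi_j(s)|^2\le1-b_js^2+\frac43|s|^3\E|\zeta_j|^3$. Thus $\prod_{j\ne i}|\phi_j(s)|\le e^{-s^2/6}$ for $|s|\le1/(4\lambda)$. Taylor's formula gives $|\phi_i'+sb_i\phi_i|\le2s^2\E|\zeta_i|^3$. Hence $\psi(s)=\prod\phi_i(s)-e^{-s^2/2}$ satisfies $|\psi'+s\psi|\le2\lambda s^2e^{-s^2/6}$. Integrating from $\psi(0)=0$,
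\begin{equation}\label{eq:classical}
|\psi(s)|+|\psi'(s)|\le C\lambda e^{-s^2/8},\qquad|s|\le1/(4\lambda).
\end{equation}

Condition on $Y$, on the event $G_0$, and take $\zeta_i=\bar X_iV_i/\sqrt{v_Y}$. By Lemma~\ref{lem:mom}, $v_Y\asymp\sigma^2$ and $\lambda\le C\eps$. For small $c_0$, \eqref{eq:classical} therefore applies to $s=t\sqrt{v_Y}$ whenever $|t|\le2\tau_0$. Fix such a $c_0$; then $\sigma\tau_0\asymp1/\eps$.

Let $f$ be the difference between $P_{\tau_0}$ applied to the conditional law of $S$ and to $\mathcal N(\mu_Y,v_Y)$. Then $\sum_xf(x)e^{\ii t(x-\mu_Y)}=\chi(t/\tau_0)\psi(t\sqrt{v_Y})$ for $|t|\le\pi$. Parseval's identity for this function and its derivative gives
\[
\sum_xf(x)^2\big(1+(x-\mu_Y)^2/\sigma^2\big)\le C\eps^2/\sigma .
\]
So $\|f\|\le C\eps$ by the Cauchy--Schwarz inequality. With $Z$ an independent standard normal variable, \eqref{eq:G0} now yields $\|P_{\tau_0}S-P_{\tau_0}(\mu_Y+\sqrt{v_Y}Z)\|\le C\eps$.

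Replacing $v_Y$ by $v$ costs at most $C\E|v_Y/v-1|\le C\eps$ in total variation. For any Borel set $A$, the third derivative of $x\mapsto\P\{x+\sqrt vZ\in A\}$ is bounded by $C\sigma^{-3}$. Lindeberg's replacement of the summands of $\mu_Y$ by normal variables therefore gives
\[
\dtv(\mu_Y+\sqrt vZ,\ \mu+\sigma Z)\le C\sigma^{-3}q\sum_j(pd_j)^3\le C\eps .
\]
Finally, $\sum_x|g(x-y)-g(x)|\le C|y|/\sigma$. Hence $P_{\tau_0}(\mu+\sigma Z)$ is within $C/(\sigma\tau_0)\le C\eps$ of $(g(x))_{x\in\Z}$, and the step function with these values is within $C/\sigma$ of $g$ in $L^1$. This proves \eqref{eq:low}.

For \eqref{eq:lowcf}, use \eqref{eq:classical} on $G_0$, replace $v_Y$ by $v$, remove $\one_{G_0}$, and replace $\mu_Y$ by a normal variable. The errors are respectively $C\eps e^{-c\sigma^2t^2}+C\eps^2$, $C\eps\sigma^2t^2e^{-c\sigma^2t^2}$, $C\eps^2$ and $C\eps|\sigma t|^3e^{-vt^2/2}$.
\end{proof}

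\noindent By \eqref{eq:lowcf}, $(S-\mu)/\sigma$ converges in distribution to $\mathcal N(0,1)$ if $M\to\infty$. The converse holds because $(S-\mu)/\sigma\ge-C\sqrt M$. We now turn to what more is needed in total variation.

\subsection{Rate of convergence in total variation}

There are two ways of removing the smoothing. The first uses the start of the record, where the band is truncated.

\begin{lemma}\label{lem:edge}
For $|t|\le\pi$ and $0<\tau\le1$,
\[
|\E e^{\ii tS}|\le Ce^{-c\min(pk,\,h^2t^2)},\qquad \|P_\infty S-P_\tau S\|\le Ce^{-c\min(pk,\,h^2\tau^2)} .
\]
\end{lemma}

\begin{proof}
We may assume that $pk$, and hence $qk$, exceeds a large constant, and that $h\tau\ge1$ in the second claim. For $i\le k$ we have $V_i=Y_1+\dots+Y_{i+\delta}$. Let $k_1=\lfloor k/2\rfloor$, $I_1=\{1,\dots,k_1\}$ and $I_2=\{k_1+1,\dots,2k_1\}$. Let $N_1,N_2$ be the numbers of events of $X$ in these sets. If $N_2\ge1$, choose one of the events in $I_2$ uniformly and call its position $\iota$. Let $\F$ be generated by $Y$, $N_1$, $N_2$ and the positions of all events of $X$ outside $I_1$ other than $\iota$. Put $G=\{1\le N_2\le(1-\eta/2)k_1\}$, so that $\P(G^c)\le Ce^{-cpk}$.

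The count $S$ differs from an $\F$-measurable variable by $\sum_{i\le2k_1}\bar X_i(V_i-V_1)$, whose second moment is at most $2h^2$. We can thus take $L=2h$ in Lemma~\ref{lem:cond}. Moreover
\[
|\E(e^{\ii tS}\mid\F)|=|\phi_1(t)|\,|\phi_2(t)|,
\]
where $\phi_1,\phi_2$ are the conditional characteristic functions of $\sum_{I_1}X_iV_i$ and of $V_\iota$ (with $\phi_2=1$ if $N_2=0$). Since $N_1$ is given, $|\phi_1|$ depends on $Y$ only through the increments of $V$ within $I_1$. Likewise $|\phi_2|$ involves only the increments within $I_2$. So $|\phi_1|$ and $\one_G|\phi_2|$ are independent. On $G$, $\iota$ is conditionally uniform on at least $\eta k_1/2$ sites. Parseval's identity gives
\begin{equation}\label{eq:phi2}
\int_{-\pi}^\pi\E\one_G|\phi_2(t)|^2dt\le\frac C{k^2}\sum_{i,i'\in I_2}\P\{V_i=V_{i'}\}=\frac C{k^2}\sum_{i,i'\in I_2}(1-q)^{|i-i'|}\le\frac C{qk}.
\end{equation}

We claim that
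\begin{equation}\label{eq:phi1}
\E|\phi_1(t)|^2\le\exp\big(-cpk\min(1,t^2q^2k^2)\big)=e^{-c\min(pk,\,h^2t^2)} .
\end{equation}
For an integer $1\le r\le k_1/2$, place $b=\lfloor k_1/(2r)\rfloor\ge ck/r$ disjoint blocks of length $2r$ in $I_1$. Pair each site $i$ in the first half of a block with $i+r$. Condition further on the sum of $X$ over each pair and on $X$ at the unpaired sites. A pair with sum $1$ then contributes the factor $|\cos(tB_i/2)|$, where $B_i=V_{i+r}-V_i$. Jensen's inequality, independence between blocks, and H\"older's inequality within a block give
\[
\E|\phi_1(t)|^2\le\E\prod_{\rm pairs}\big(1-2p(1-p)\sin^2(tB_i/2)\big)\le\Big(\E e^{-cpr\sin^2(tB/2)}\Big)^b,\qquad B\sim\Bin(r,q).
\]

If $1/31\le|t|\le\pi$, take $r=\lceil1/q\rceil$. Then $pr\le2$ and $\P\{B=1\}\ge c$, so the last expectation is at most $e^{-cpr}$.

If $0<|t|<1/31$, take $r=\lfloor\min(k_1/2,1/(q|t|))\rfloor$. Then $qr\ge30$, $|t|qr\le1$ and $(tqr)^2\asymp\min(1,t^2q^2k^2)$. When $qr/2\le B\le2qr$, the integrand is at most $e^{-x}$ with $x=c'pr(tqr)^2$, and we may take $c'\le1/8$. By Chernoff's bound, the complementary event has probability at most $2e^{-qr/8}\le\frac12e^{-x/2}$. The expectation is thus at most $e^{-x}+\frac12e^{-x/2}(1-e^{-x})\le e^{-x/2}$.

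In both cases \eqref{eq:phi1} follows, and with it the first claim. By independence, \eqref{eq:phi2} and \eqref{eq:phi1},
\[
hJ\le h\int_{|t|\ge\tau}e^{-ch^2t^2}dt+\frac{Ch}{qk}e^{-cpk}\le Ce^{-ch^2\tau^2}+C\sqrt{pk}\,e^{-cpk}.
\]
Lemma~\ref{lem:cond} gives the second claim.
\end{proof}

\noindent The second way uses the whole record.

\begin{lemma}\label{lem:bulk}
Let $L^2=m\ell(1+u)$. For $|t|\le\pi$,
\begin{equation}\label{eq:bulk}
\E|\E(e^{\ii tS}\mid X)|^2\le e^{-cL^2t^2}+e^{-cM/(1+u)^3}.
\end{equation}
If $u\le M^{1/4}$, then $\|P_\infty S-P_{\tau_0}S\|\le C\eps+Ce^{-c\beta(1+u)}$.
\end{lemma}

\begin{proof}
We have $|\E(e^{\ii tS}\mid X)|^2\le\exp(-cq\sum_j\sin^2(tW_j/2))$. The $W_j$ with $j$ in one residue class modulo $2D$ are independent. H\"older's inequality over the classes, as in~\cite{Ja}, bounds the left side of \eqref{eq:bulk} by
\[
\prod_j\Big(\E e^{-c\ell\sin^2(tW_j/2)}\Big)^{1/(2D)}\le\exp\Big(-\frac cD\sum_j\theta_j\Big),\qquad\theta_j=\E\min\big(1,\ell\sin^2(tW_j/2)\big).
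\]
With probability at least $c\min(1,u)$ we have $W_j\asymp1+u$. For $u\le1$ consider $\{W_j=1\}$, and for $u>1$ use the Paley--Zygmund and Markov inequalities. Hence, for a small constant $c_1$,
\[
\theta_j\ge c\min(1,u)\min\big(1,\ell t^2(1+u)^2\big)\qquad\text{if }|t|\le c_1/(1+u).
\]
Next, by unimodality and with $W'$ an independent copy of $W=W_j$,
\[
\sum_w\min\big(\P\{W=w\},\P\{W=w+1\}\big)=1-\max_w\P\{W=w\}\ge\frac{(\E(W-W')^2)^2}{2\E(W-W')^4}\ge c\min(1,u).
\]
As $|\sin(tw/2)|+|\sin(t(w+1)/2)|\ge|\sin(t/2)|$, we get $\theta_j\ge c\min(1,u)\min(1,\ell t^2)$. We use this bound for $|t|>c_1/(1+u)$. Since $(T/D)\min(1,u)\asymp m/(1+u)$, the two bounds give \eqref{eq:bulk}.

For the last claim assume $M\ge1$. If $\ell\le1$, then $L^2=M(1+u)$ and $L^2\tau_0^2\ge cM$. If $\ell>1$, then $M=m$ and $L^2\tau_0^2\asymp\beta(1+u)$. The claim is thus trivial unless $L\tau_0\ge1$. In that case $\ell\le Cm(1+u)$ when $\ell>1$, so $L\le CM^2$ whatever the value of $\ell$. By Lemma~\ref{lem:mom}, $\E\Var(S\mid X)\le CL^2$. Apply Lemma~\ref{lem:cond} with $\F=\sigma(X)$ and $G$ the whole space, noting that \eqref{eq:bulk} gives $LJ\le Ce^{-cL^2\tau_0^2}+CM^2e^{-cM^{1/4}}$.
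\end{proof}

\noindent For lower bounds we use the fact that the characteristic functions of $S+U$ and $\mathcal N(\mu,\sigma^2)$ differ by at most $2\Delta$ at every point.

\begin{lemma}\label{lem:lower}
\textup{(i)} If $M\le M_0$, then $\Delta\ge c(M_0,\eta)>0$.
\textup{(ii)} If $q\le1/3$ and $M\ge1$, then $\Delta\ge c\eps$.
\textup{(iii)} There is $c_2>0$ such that, if $k=D$ and $\Theta\le c_2\log M$, then $\Delta\ge ce^{-C\Theta}$.
\end{lemma}

\begin{proof}
(i) If $\sigma\le1$, compare $\E e^{2\pi\ii(S+U)}=0$ with $e^{-2\pi^2\sigma^2}$. If $\sigma>1$, compare the probabilities of $(-\infty,-\frac12)$, using $\mu/\sigma\le C\sqrt{M_0}$.

(ii) By (i) we may assume that $\eps$ is small. Let $0<s\le1$ and
\[
B=\frac{\mu_Y-\mu}\sigma,\qquad A=\frac{v_Y-v}{\sigma^2},\qquad\kappa_Y=\frac{p(1-p)(1-2p)}{\sigma^3}\sum_iV_i^3,\qquad\kappa=\E\kappa_Y .
\]
By Lemma~\ref{lem:mom}, $\kappa\asymp\eps$, $\E|\kappa_Y-\kappa|\le C\eps^2$ and $\E B^4\le C$. On $G_0$, expanding the logarithm of each factor gives
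\[
\E(e^{\ii s(S-\mu_Y)/\sigma}\mid Y)=\exp\big(-s^2v_Y/(2\sigma^2)-\ii s^3\kappa_Y/6+O(\eps^2)\big).
\]
Together with \eqref{eq:G0}, this yields
\[
e^{s^2v/(2\sigma^2)}\,{\rm Im}\,\E e^{\ii s(S-\mu)/\sigma}=\E\sin(sB)-\frac{s^2}2\E[A\sin(sB)]-\frac{s^3\kappa}6\E\cos(sB)+O(\eps^2).
\]
The third cumulant of $B$ lies in $[0,C\eps]$, so the same expansion gives $\E\sin(sB)\le C\eps^2$. Both $A$ and $B$ are centred increasing functions of $Y$, so $\E AB\ge0$ by Harris' inequality. As $|\sin x-x|\le x^2$, it follows that $\E[A\sin(sB)]\ge-Cs^2\eps$. Also $\E\cos(sB)\ge1/2$. The right side is therefore at most $-cs^3\eps+Cs^4\eps+C\eps^2$, which is at most $-c'\eps$ for a small fixed $s$. The standard normal characteristic function is real, and $U$ only contributes a real factor close to $1$. This proves (ii).

(iii) Since $\Theta\ge1$, a small $c_2$ forces $M$ to be large. Then $\ell=m/\beta\ge M/\Theta$ is large, $M=m$, and $p\le u/\ell\le\Theta/M\le1/4$. Take $t=2\pi/(q(2\delta+1))\asymp1/\ell$ and write
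\[
S-\mu=q\sum_id_i\bar X_i+\sum_jW_j\bar Y_j .
\]
Given $X$, the characteristic function of the second sum is within $Ct^3q\sum W_j^3$ of $\exp(-t^2\Var(S\mid X)/2)$. By Lemma~\ref{lem:mom} this error has mean at most $C\Theta^2/M$. By the same lemma, $t^2\Var(S\mid X)$ has mean at most $C\Theta$ and standard deviation at most $C\Theta\eps$. Therefore
\[
|\E e^{\ii tS}|\ge e^{-C\Theta}\prod_i|1-p+pe^{\ii tqd_i}|-C\Theta^2\eps .
\]
The factors with $d_i=2\delta+1$ equal $1$. There are at most $2\delta$ others, each at least $1-2p$. The product is thus at least $e^{-Cu}\ge e^{-C\Theta}$. The normal characteristic function has modulus at most $e^{-cM}$ at $t$, and $\E e^{\ii tU}\ge1/2$. The claim follows if $c_2$ is small enough.
\end{proof}

\begin{theorem}\label{thm:rate}
For all $T\ge1$, $0\le\delta<T$ and $0<p\le q\le1-\eta$,
\[
\Delta\le C\big(M^{-1/2}+e^{-c\Theta}\big).
\]
If moreover $q\le1/3$, $\delta\le(1-\eta)T$ and $M\ge1$, then
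\[
\Delta\ge c\big(M^{-1/2}+e^{-C\Theta}\big).
\]
\end{theorem}

\begin{proof}
If $\alpha\ge1$, then $\ell\ge pk\ge\alpha\ge1$ and $h^2\tau_0^2\asymp\alpha$. Thus \eqref{eq:low} and Lemma~\ref{lem:edge} give $\Delta\le C\eps+Ce^{-c\alpha}$, which is trivial if $\alpha<1$. By \eqref{eq:cases} this suffices when $k<D$, and when $k=D$ and $u>M^{1/4}$. In the remaining case Lemma~\ref{lem:bulk} also applies. Since then $\Theta=1+\alpha+\beta(1+u)$, the better of the two bounds gives the result.

For the lower bound, Lemma~\ref{lem:lower}(ii) gives $\Delta\ge c\eps$. If $k=D$ and $\Theta\le c_2\log M$, combine it with (iii). Otherwise either $\Theta>c_2\log M$, or $k<D$ and $\Theta\ge\alpha\ge\eta^3M$. In both cases $e^{-C\Theta}\le C\eps$ for large $C$.
\end{proof}

\subsection{Necessary and sufficient condition for convergence in total variation}

At the longest lags the band covers almost the whole square. Writing $N=\sum X_i$ and $N'=\sum Y_j$, we have
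\[
S=NN'-Q,\qquad Q=\sum_{|i-j|>\delta}X_iY_j .
\]
The question is then whether $Q$ fills the gaps between the values of $NN'$. From now on, limits are taken along an arbitrary sequence of parameters $(T,\delta,p,q)$.

\begin{lemma}\label{lem:dec}
Suppose that $k<D$, $M\to\infty$ and $\alpha$ is bounded. Then $\tau_0\asymp1/n$, $\sigma\asymp n\sqrt m$ and $h=O(n)$. If $Q^*$ is an independent copy of $Q$, then $\dtv(S,NN'-Q^*)\to0$. If also $pk\to\infty$, then $\Var Q\asymp h^2$ and $(Q-\E Q)/\sqrt{\Var Q}$ converges in distribution to $\mathcal N(0,1)$.
\end{lemma}

\begin{proof}
The first assertions follow from $\ell\asymp n\to\infty$. Also $(k/T)^3\le\alpha/m\to0$. The variable $Q$ involves only the first $k$ and last $k$ sites. In $N$ and $N'$, but not in $Q$, replace the variables at these sites by independent copies. This shifts $N$ and $N'$ by amounts of mean modulus $O(\sqrt{pk})$ and $O(\sqrt{qk})$. The other sites contribute independent binomial variables with largest atoms $O(m^{-1/2})$ and $O(n^{-1/2})$. A unit shift moves a unimodal law on $\Z$ by its largest atom in total variation. The replacement therefore costs $O(\sqrt{k/T})$.

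Let $e_i=T-d_i\le k$, so that $\sum e_i^2\asymp k^3$ when $k\to\infty$. Then
\[
Q-\E Q=q\sum_ie_i\bar X_i+p\sum_je_j\bar Y_j+\sum_{|i-j|>\delta}\bar X_i\bar Y_j .
\]
If $pk\to\infty$, the last sum has variance at most $pqk^2=o(h^2)$. The linear part has variance of order $h^2$ and summands bounded by $qk=o(h)$. Lindeberg's theorem applies.
\end{proof}

\noindent The next lemma is the arithmetic input. It is proved in Appendix~\ref{app:prod}.

\begin{lemma}\label{lem:prod}
Suppose that $m\to\infty$, $R\to\infty$, $\tau_0\asymp1/n$ and $\tau_0\le\tau_1=o(n^{-1/2})$. Then $\|P_{\tau_1}(NN')-P_{\tau_0}(NN')\|\to0$.
\end{lemma}

\begin{theorem}\label{thm:iff}
Along any sequence of parameters with $0\le\delta<T$ and $0<p\le q\le1-\eta$,
\[
\Delta\to0\qquad\Longleftrightarrow\qquad M\to\infty\quad\text{and}\quad\alpha+\beta+\min(\gamma,R)\to\infty .
\]
\end{theorem}

\begin{proof}
We pass to subsequences freely.

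\emph{Sufficiency.} If $\alpha+\beta\to\infty$, use Theorem~\ref{thm:rate}. We may thus assume that $\alpha,\beta$ are bounded and $\gamma,R\to\infty$. Then $m^2/n\ge R\to\infty$, so $k<D$ eventually by \eqref{eq:cases}. Also $(pk)^3=\gamma m^2/n\to\infty$. Put
\[
\tau_1=\gamma^{-1/4}n^{-1/2}=\gamma^{1/4}/h .
\]
Since $h=O(n)$, eventually $\tau_0\le\tau_1\le1$. Lemma~\ref{lem:edge} gives $\|P_\infty S-P_{\tau_1}S\|\to0$. Convolution with the law of $-Q^*$ does not increase $\|\cdot\|$, so Lemmas~\ref{lem:dec} and~\ref{lem:prod} give $\|P_{\tau_1}S-P_{\tau_0}S\|\to0$. We conclude by \eqref{eq:low}.

\emph{Necessity.} Suppose that $\Delta\to0$. Then $M\to\infty$ by Lemma~\ref{lem:lower}(i). Assume for a contradiction that $\alpha+\beta+\min(\gamma,R)$ is bounded along a subsequence. By Lemma~\ref{lem:lower}(iii), $k<D$ eventually, so Lemma~\ref{lem:dec} applies. For $\Lambda\ge1$ let
\[
\Pi=\{xy:\ x,y\in\Z,\ |x-m|\le\Lambda\sqrt m,\ |y-n|\le\Lambda\sqrt n\}.
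\]
Then $|\Pi|\le9\Lambda^2\sqrt{mn}$ and $\P\{NN'\notin\Pi\}\le2/\Lambda^2$. There are three cases.

\emph{Case 1: $pk$ is bounded.} Then $\P\{Q=0\}\ge(1-p)^{2k}$ is bounded away from $0$. So is $\P\{S\in\Pi\}$, for large fixed $\Lambda$. But the normal probability of $\Pi+[-\frac12,\frac12]$ is at most $|\Pi|/\sigma\to0$, a contradiction.

\emph{Case 2: $pk\to\infty$ and $R$ is bounded.} Along a subsequence there are fixed integers $a\ge1$, $b\ge0$ with $(am-bn)/\sqrt n\to x_0\in\mathbb R$ (when $b=0$ we can take $a=1$). We may also assume that $\sqrt{m/n}\to y_0$ and that $p,q$ converge. Let $t=2\pi a/n$, $\xi=(N-m)/\sqrt m$ and $\xi'=(N'-n)/\sqrt n$. Since $aN+bN'$ is an integer, up to a deterministic constant and modulo $2\pi$,
\[
tNN'\equiv2\pi\frac{am-bn}{\sqrt n}\,\xi'+2\pi a\sqrt{\frac mn}\,\xi\xi' .
\]
The pair $(\xi,\xi')$ converges to independent centred normal variables $(Z,Z')$. Hence
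\[
|\E e^{\ii tNN'}|\to\E\exp\big(2\pi\ii x_0Z'-2\pi^2a^2y_0^2\Var(Z)Z'^2\big),
\]
which is positive, being a value of the Fourier transform of a centred Gaussian function. As $th=O(1)$, Lemma~\ref{lem:dec} shows that $|\E e^{\ii tQ^*}|$ is bounded away from $0$. So is $|\E e^{\ii t(S+U)}|$, because $t\to0$. This contradicts $\Delta\to0$, since $\sigma t\to\infty$.

\emph{Case 3: $pk\to\infty$ and $\gamma$ is bounded.} Now $h=O(\sqrt n)$. Along a subsequence, $(U-Q^*+\E Q)/\sqrt n$ converges to a centred, possibly degenerate, normal law $\nu$. We remove this noise by Fourier division, as in Wiener's Tauberian theorem. Fix $\lambda\ge1$. The characteristic function of $\nu$ is smooth and has no zero, so there is a Schwartz function $\Psi$ with $\Psi*\nu=K_\lambda$ and $\int\Psi=1$. Let $\Psi_n(x)=n^{-1/2}\Psi(x/\sqrt n)$ and
\[
F_1(x)=\E\Psi_n(x-NN'+Q^*-U),\qquad F_2(x)=\E K_{\lambda/\sqrt n}(x-NN'+\E Q).
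\]
The map $y\mapsto\Psi(\cdot-y)$ is bounded and continuous into $L^1(\mathbb R)$. Weak convergence and independence therefore give $F_1-F_2\to0$ in $L^1$. On the other hand, $\Delta\to0$ and Lemma~\ref{lem:dec} give $F_1-\Psi_n*g\to0$ in $L^1$. Also $\Psi_n*g-g\to0$, because $\sqrt n=o(\sigma)$. Thus $F_2-g\to0$ in $L^1$.

Let $A$ be the set of points within $\sqrt{n/\lambda}$ of $\Pi-\E Q$. Its length is at most $C\Lambda^2\sigma/\sqrt\lambda$. Therefore
\[
1\le\int_Ag+\int_{A^c}|F_2|+o(1)\le\frac{C\Lambda^2}{\sqrt\lambda}+\frac C{\Lambda^2}+\int_{|y|>\sqrt\lambda}|K(y)|\,dy+o(1).
\]
This is false if we choose first $\Lambda$ and then $\lambda$ large.
\end{proof}

\section{Results}

\subsection{Impact of rate heterogeneity}\label{sec:het}

In the simulations of~\cite{MGB}, unequal rates had little effect on convergence. The following corollary locates the limit of that observation for total variation. The expected number of events of the sparser process must be much larger than the square root of that of the denser one.

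\begin{corollary}\label{cor:het}
For $\delta<T/2$, $\Delta\to0$ if and only if $M\to\infty$ and $Dp+Tp/(Dq)\to\infty$. In particular:
\begin{enumerate}
\item[\textup{(i)}] If $m^2/n\to\infty$, then for all such lags, normal convergence in distribution implies $\Delta\to0$.
\item[\textup{(ii)}] If $m\to\infty$ and $m^2=O(n)$, then at the lag $\delta=\lceil m/q\rceil-1$ the count is asymptotically normal in distribution, but $\liminf\Delta>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $k=D$, so $R\le\alpha\beta=m^2/n$ and the term $\min(\gamma,R)$ in Theorem~\ref{thm:iff} is redundant. Part (i) follows from $\alpha+\beta\ge2\sqrt{\alpha\beta}$. In (ii), $D=o(T)$, $M=m$ eventually, $\alpha\le m^2/n+1$ and $\beta\le1$.
\end{proof}

\subsection{Impact of the lag for fixed rates}\label{sec:lag}

We finally fix $0<p\le q<1$, as in~\cite{MGB}, and allow constants to depend on $p$ and $q$. The central limit theorem of~\cite{MGB} follows from the case of fixed $\delta$ in (i), since $\sigma^2/T$ then converges to their limiting variance.

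\begin{corollary}\label{cor:fixed}
\begin{enumerate}
\item[\textup{(i)}] There is $C_1$ such that, for all $T\ge2$ and $0\le\delta\le T-C_1T^{2/3}(\log T)^{1/3}$,
\[
\Delta\le\frac C{\sqrt T}\qquad\text{and}\qquad\sup_{x\in\Z}\Big|\sigma\P\{S=x\}-\frac1{\sqrt{2\pi}}e^{-(x-\mu)^2/(2\sigma^2)}\Big|\le\frac C{\sqrt T}.
\]
If $q\le1/3$, then $\Delta\ge c/\sqrt T$ for every lag.
\item[\textup{(ii)}] If $p/q$ is rational and $T\to\infty$, then $\Delta\to0$ if and only if $(T-\delta)/T^{2/3}\to\infty$.
\item[\textup{(iii)}] If $p/q$ is irrational and $T\to\infty$, then $\Delta\to0$ if and only if $(T-\delta)/T^{1/3}\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $M\asymp T$. If $k=D$, then $\alpha\beta\asymp T$ and $T-\delta\ge T/2$. If $k<D$, then $\beta\le2$, $\alpha\asymp(T-\delta)^3/T^2$ and $\gamma\asymp(T-\delta)^3/T$.

The bounds on $\Delta$ in (i) follow from Theorem~\ref{thm:rate} and Lemma~\ref{lem:lower}. For the local bound, use Fourier inversion. After multiplication by $\sigma$, the range $|t|\le\tau_0$ contributes at most $C\eps+C\eps^2\sigma\tau_0\le C\eps$ by \eqref{eq:lowcf}. The normal tail beyond $\tau_0$ contributes $Ce^{-cT}$. As $\sigma\le CT^{3/2}$, it remains to show that $|\E e^{\ii tS}|\le CT^{-2}$ for $\tau_0\le|t|\le\pi$. Lemma~\ref{lem:edge} gives this if $\alpha\ge C_2\log T$ with $C_2$ large. Otherwise, for $C_1$ large, we must have $k=D$ and $u=\alpha<C_2\log T$. Then \eqref{eq:bulk} gives it, since $L^2\tau_0^2\asymp T$.

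Finally $(am-bn)^2/n=T(ap-bq)^2/q$. So $R$ is bounded if $p/q$ is rational. If $p/q$ is irrational then $R\to\infty$: only finitely many pairs have $ab$ positive and below a given bound, and pairs with $b=0$ give at least $Tp^2/q$. Parts (ii) and (iii) now follow from Theorem~\ref{thm:iff}.
\end{proof}

\section{Discussion}

We have replaced the fixed-parameter central limit theorem of~\cite{MGB} with a characterisation of normality in total variation that covers every lag and arbitrarily sparse processes. The distribution function of the count is asymptotically normal exactly when $M\to\infty$. The histogram may still fail to converge, for three reasons. It may have a separate bump for each number of events of the sparser process. At very long lags, it may also resonate with a simple fraction close to the ratio of the rates, or reflect the scarcity of products of two integers. Theorem~\ref{thm:iff} shows that there is no other obstruction.

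\medskip\noindent
Two limitations should be noted. First, the two-sided estimate of Theorem~\ref{thm:rate} is proved for $q\le1/3$ and $\delta\le(1-\eta)T$, with different constants in the two exponents. In the arithmetic regime we prove convergence but give no rate. Second, the results concern stationary sequences, with $\mu$ and $\sigma$ computed from the true rates. Estimating the rates from the same record changes the variance of the centred count (see~\cite{TM,CL} for this effect with repeated trials), and that statistic is not treated here.

\begin{thebibliography}{99}

\bibitem{BRR} A.~D. Barbour, A.~R\"ollin and N.~Ross. Error bounds in local limit theorems using Stein's method. {\em Bernoulli}, 25, 2019. arXiv:1707.05995.

\bibitem{BSS} R.~Berkowitz, A.~Sah and M.~Sawhney. Number of arithmetic progressions in dense random subsets of $\Z/n\Z$. {\em Israel Journal of Mathematics}, 244, 2021.

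\bibitem{BDMM} B.~B. Bhattacharya, S.~Das, S.~Mukherjee and S.~Mukherjee. Fluctuations of quadratic chaos. arXiv:2203.02850, 2022.

\bibitem{BMM} B.~B. Bhattacharya, S.~Mukherjee and S.~Mukherjee. Asymptotic distribution of Bernoulli quadratic forms. arXiv:1912.12276, 2019.

\bibitem{CS} L.~H.~Y. Chen and Q.-M. Shao. Normal approximation under local dependence. {\em Annals of Probability}, 32:1985--2028, 2004.

\bibitem{CL} J.~Chevallier and T.~Lalo\"e. Detection of dependence patterns with delay. arXiv:1406.0476, 2014.

\bibitem{Fa} X.~Fang. Discretized normal approximation by Stein's method. {\em Bernoulli}, 20:1404--1431, 2014.

\bibitem{Ja} S.~Janson. Large deviations for sums of partly dependent random variables. {\em Random Structures \& Algorithms}, 24:234--248, 2004.

\bibitem{KSSS} M.~Kwan, A.~Sah, L.~Sauermann and M.~Sawhney. Anticoncentration in Ramsey graphs and a proof of the Erd\H{o}s--McKay conjecture. {\em Forum of Mathematics, Pi}, 11, 2023.

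\bibitem{MGB} A.~Messager, N.~Georgiou and L.~Berthouze. A new method for the robust characterisation of pairwise statistical dependency between point processes. arXiv:1904.04813, 2019.

\bibitem{PS} N.~Privault and G.~Serafin. Berry--Esseen bounds for functionals of independent random variables. arXiv:2010.04387, 2020.

\bibitem{Ro} A.~R\"ollin. Symmetric and centered binomial approximation of sums of locally dependent random variables. {\em Electronic Journal of Probability}, 13, 2008. arXiv:math/0608138.

\bibitem{SUW} Z.~Su, V.~V. Ulyanov and X.~Wang. Approximation of sums of locally dependent random variables via perturbation of Stein operator. arXiv:2209.09770, 2022.

\bibitem{Ti} A.~N. Tikhomirov. On the convergence rate in the central limit theorem for weakly dependent random variables. {\em Theory of Probability and its Applications}, 25:790--809, 1980.

\bibitem{TM} C.~Tuleau-Malot, A.~Rouis, F.~Grammont and P.~Reynaud-Bouret. Multiple tests based on a Gaussian approximation of the unitary events method with delayed coincidence count. {\em Neural Computation}, 26, 2014.

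\end{thebibliography}

\appendix
\section{The case of a product of two counts}\label{app:prod}

We prove Lemma~\ref{lem:prod}. We perturb the two counts slightly, reduce the problem to rational approximation of their ratio, and discard the outcomes where this ratio is too close to a fraction of small denominator. Fix $\kappa\in(0,1)$ and let $\Lambda=\kappa^{-1/3}$. All estimates hold sufficiently far along the sequence. Let $\langle x\rangle$ be the distance from $x$ to $\Z$, and put $f(x)=(1+|x|)^{-2}$ and $w=\sqrt m/n$.

\medskip\noindent
\emph{Step 1: perturbation.} Let $\zeta$ be the difference of two independent uniform variables on $\{1,\dots,\lfloor\kappa\sqrt m\rfloor\}$. Define $\zeta'$ likewise with $n$ in place of $m$, taking $\zeta,\zeta',N,N'$ independent. Put
\[
\tilde N=N+\zeta,\qquad\tilde N'=N'+\zeta',\qquad H=\tilde N\tilde N',\qquad\omega=\tilde N/\tilde N' .
\]
The shift estimate in the proof of Lemma~\ref{lem:dec} gives $\dtv(H,NN')\le C\kappa$. Also $\E|H-NN'|\le L:=3n\sqrt m$.

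The Fej\'er kernel bound gives $|\E e^{2\pi\ii z\zeta}|\le C_\kappa f(\sqrt m\langle z\rangle)$, and similarly for $\zeta'$. Let $\F=\sigma(N,N')$. Bound the conditional characteristic function of $H$ once by integrating $\zeta'$ first and once by integrating $\zeta$ first. Multiplying the two bounds and using independence,
\begin{equation}\label{eq:two}
|\E(e^{2\pi\ii zH}\mid\F)|^2\le C_\kappa\,\E\big[f(\sqrt n\langle z\tilde N\rangle)\,f(\sqrt m\langle z\tilde N'\rangle)\ \big|\ \F\big].
\end{equation}

\medskip\noindent
\emph{Step 2: the good event.} For $j\in\Z$ let
\[
I_j=\Big[\frac mn+jw,\ \frac mn+(j+1)w\Big)\cap\Big(0,\frac{4m}n\Big).
\]
In each nonempty $I_j$ choose a fraction $\rho_j=b_j/r_j$ of smallest denominator. Let $G\in\F$ be the event that $|N-m|\le\Lambda\sqrt m$, $|N'-n|\le\Lambda\sqrt n$, and $|N/N'-\rho_j|\ge4\kappa w$ for all $j$.

The first two conditions imply $|N/N'-m/n|\le3\Lambda w$ and $|\omega-N/N'|\le3\kappa w$. Under them, only $O(\Lambda)$ indices $j$ can violate the third. Given $N'$, each violation confines $N$ to an interval of length $C\kappa\sqrt m$. Hence
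\begin{equation}\label{eq:Gc}
\P(G^c)\le2\Lambda^{-2}+C\Lambda(\kappa+m^{-1/2})\le C\kappa^{2/3}+o(1).
\end{equation}
On $G$ we have $n/2\le\tilde N'\le2n$ and $m/(2n)<\omega<2m/n$, as well as
\begin{equation}\label{eq:sep}
{\rm dist}(\omega,I_j)\ge|j|w/2\quad(|j|\ge14\Lambda),\qquad|\omega-\rho_j|\ge c_\kappa(1+|j|)w\quad(\text{all }j).
\end{equation}

\medskip\noindent
\emph{Step 3: reduction to a Diophantine sum.} Let $J$ be the integral of Lemma~\ref{lem:cond} for $H$, with $\tau=\tau_0$ and $\tau'=\tau_1$. Insert \eqref{eq:two} and, inside the expectation, substitute $t/(2\pi)=(a+y)/\tilde N'$ for $t>0$. Here $|y|\le1/2$ and $a$ is an integer with $0\le a\le A:=1+\tau_1n=o(\sqrt n)$. This gives
\[
LJ\le C_\kappa\sqrt m\ \E\Big[\one_G\sum_{0\le a\le A}\int f(\sqrt my)\,f(\sqrt n\langle a\omega+y\omega\rangle)\,dy\Big].
\]
For $a=0$ the integral is only over $y\ge c$, because $\tau_0\asymp1/n$. This term contributes at most $C_\kappa m^{-1/2}$.

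For $a\ge1$ we use the inequality $\int f(y)f(x+\lambda y)\,dy\le Cf(x)$, valid for $0<\lambda\le2$. It is trivial for $|x|\le1$, and otherwise follows by splitting at $|\lambda y|=|x|/2$. Apply it with $\lambda=\omega\sqrt{n/m}$ and $x=\sqrt n(a\omega-b)$, and sum over $b\in\Z$. Since $\sum_bf(\sqrt n(a\omega-b))\le Cf(\sqrt n\langle a\omega\rangle)$, we obtain
\begin{equation}\label{eq:LJ}
LJ\le C_\kappa m^{-1/2}+C_\kappa\,\E\Big[\one_G\sum_{1\le a\le A}f(\sqrt n\langle a\omega\rangle)\Big].
\end{equation}
Let $b$ be a nearest integer to $a\omega$. The terms with $b=0$ add up to at most $C/(n\omega^2)\le Cn/m^2\le C/R$. If $b\ge1$, then $0<b/a\le2\omega<4m/n$, so $b/a$ lies in some $I_j$. It therefore suffices to bound the sum of $\E[\one_Gf(\sqrt n(a\omega-b))]$ over all pairs with $1\le a\le A$ and $b/a\in\bigcup_jI_j$. Every such pair has $a\ge n/(4m)$, so
\begin{equation}\label{eq:abig}
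\sqrt{n/m}\,/a\le4 .
\end{equation}
The same bound holds with $r_j$ in place of $a$.

\medskip\noindent
\emph{Step 4: pairs with $b/a=\rho_j$.} Here $a$ is a multiple of $r_j$. By \eqref{eq:sep}, for each $j$ these pairs contribute at most
\[
C_\kappa\sum_{i\ge1}\big(\sqrt n\,ir_j(1+|j|)w\big)^{-2}\le\frac{C_\kappa\,n}{(1+|j|)^2\,mr_j^2}.
\]
By \eqref{eq:abig} this is at most $C_\kappa(1+|j|)^{-2}$. It is also at most $C_\kappa/R$, because
\[
R\le r_jb_j+r_j^2n(\rho_j-m/n)^2\le5(1+|j|)^2r_j^2m/n .
\]
Summing the smaller of the two bounds over $j$ gives at most $C_\kappa R^{-1/2}$.

\medskip\noindent
\emph{Step 5: the other pairs.} For $b/a\in I_j$ and $a\le A$ we claim that
\begin{equation}\label{eq:term}
\E\big[\one_Gf(\sqrt n(a\omega-b))\big]\le\frac{C_\kappa}{(1+|j|)^2}\,\frac{\sqrt{n/m}}a .
\end{equation}
If $|j|\ge14\Lambda$, the left side is at most $4n/(ma^2j^2)$ by \eqref{eq:sep}, and we use \eqref{eq:abig}. Otherwise condition on $\tilde N'\in[n/2,2n]$. The atoms of $\tilde N$ are at most $C/\sqrt m$. The possible values of $\sqrt n(a\omega-b)$ are at least $a/(2\sqrt n)$ apart, and $a\le\sqrt n$. So the sum of $f$ over these values is at most $C\sqrt n/a$, which proves \eqref{eq:term}.

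List the reduced fractions of $I_j$ by nondecreasing denominator $s_0\le s_1\le\cdots$, starting with $\rho_j$. The first $i+1$ of them are at least $s_i^{-2}$ apart, so $s_i\ge\sqrt{i/w}$. In particular $s_i\le A$ forces $i\le wA^2$. The reciprocals of the multiples of $s_i$ up to $A$ add up to at most $2A^{1/2}s_i^{-3/2}$. Therefore
\[
\sum_{\substack{a\le A\\ b/a\in I_j\setminus\{\rho_j\}}}\frac1a\le2A^{1/2}\sum_{1\le i\le wA^2}(w/i)^{3/4}\le8wA .
\]
By \eqref{eq:term}, all these pairs together contribute at most $C_\kappa\sqrt{n/m}\,wA=C_\kappa A/\sqrt n$.

\medskip\noindent
Inserting Steps 4 and 5 in \eqref{eq:LJ} gives $LJ\le C_\kappa(m^{-1/2}+R^{-1/2}+A/\sqrt n)\to0$. By Step 1, Lemma~\ref{lem:cond} and \eqref{eq:Gc},
\[
\limsup\|P_{\tau_1}(NN')-P_{\tau_0}(NN')\|\le C\kappa^{2/3},
\]
where $C$ does not depend on $\kappa$. Letting $\kappa\to0$ proves Lemma~\ref{lem:prod}. \qed

\end{document}
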